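# The price of an exact penalty: sharp worst-case mismatch margins for soft-constrained MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal model predictive control (MPC) with quadratic costs is known to remain exponentially stabilizing under small plant-model mismatch, provided the dynamics are smooth and the setpoint stays a steady state. We determine how much of this guarantee survives when polyhedral state constraints are softened by an exact penalty. Let $\lambda$ be the penalty weight and $\varepsilon\in[0,1]$ the back-off of the setpoint from the constraints. For $C^2$ plants with polyhedral input constraints, a fixed horizon, stabilizing terminal ingredients, and $\varepsilon>0$, mismatch of order $\varepsilon/(\varepsilon+\lambda)$ is tolerated on each sublevel set of the value function. For large weights this order cannot be improved. On one two-state quadratic plant, with $\lambda\ge22$ and small $\varepsilon>0$, a constant gain error of $22\varepsilon/\lambda$ creates an attracting spurious steady state, for every horizon $N\ge3$ and all terminal ingredients. Below a plant-dependent threshold weight, which is infinite for linear models, the guaranteed margin is independent of $\varepsilon$. For $\varepsilon=0$, it is undecidable whether any mismatch is tolerated, even for bilinear plants with one soft constraint whose nominal closed loop reaches the origin in two steps.

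## 1 Introduction

State constraints in model predictive control (MPC) are usually softened, often with an $\ell_1$ or $\ell_\infty$ penalty on the violation. Such penalties are called *exact* because a sufficiently large weight reproduces the hard-constrained solution, under the usual regularity conditions (de Oliveira and Biegler, 1994; Kerrigan and Maciejowski, 2000). Designers therefore favor large weights. Economics, meanwhile, pushes setpoints close to the constraints, or onto them (Rao and Rawlings, 1999). This article asks what these two practices cost when the model is wrong.

Two kinds of robustness must be distinguished, and we use the terminology of Kuntz and Rawlings (2024). *Robust stability* means convergence to a neighborhood of the setpoint that shrinks with the mismatch. *Strong stability* means asymptotic stability of the setpoint itself while the mismatch persists. Softening is known to be good for the first property. Hard state constraints can leave a nonlinear MPC with no robustness at all (Grimm et al., 2004), whereas soft constraints give input-to-state stability and Lipschitz value functions (Zeilinger et al., 2014; Chatzikiriakos et al., 2024).

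Less is known about the second property. Santos et al. (2008) gave a sufficient condition for it that accommodates exact penalties, without a recursive feasibility guarantee. Kuntz and Rawlings (2024) proved strong exponential stability for quadratic costs, continuously differentiable dynamics, and a setpoint that is a steady state for all parameter values. For other costs they need a scaling condition, and they show by a nondifferentiable example that strong stability can fail. They name exact penalties as a class to which their quadratic-cost theorem might extend. Related results bound the admissible mismatch for costs that are quadratic or have quadratic bounds (Schimperna et al., 2025; Liu et al., 2026), most recently uniformly in the horizon (Moldenhauer et al., 2026). Köhler (2026) treats quadratically penalized constraints in an adaptive scheme. An exact penalty has no quadratic upper bound that is uniform as the setpoint approaches the constraint.

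We determine how far the extension to exact penalties goes. Throughout, the plant is $C^2$, the setpoint is a steady state for all parameters, and the horizon is fixed. The constraints are polyhedral unless stated otherwise. Write $\lambda$ for the weight and $\varepsilon$ for the back-off.

1. With stabilizing terminal ingredients and $\varepsilon>0$, mismatch of size $c\,\varepsilon/(\varepsilon+\lambda)$ is tolerated on each sublevel set of the value function (Theorem 1).
2. The dependence on $\varepsilon$ disappears, even at $\varepsilon=0$, if $\lambda$ is below a threshold or the model is linear. For linear models, the local margin and decay rate are also independent of $\lambda$ (Theorem 2).
3. For large weights, the order $\varepsilon/\lambda$ is attained by a two-state quadratic plant. No horizon $N\ge3$, terminal cost, or terminal set improves it (Theorem 3 and Corollary 1).
4. For $\varepsilon=0$, strong stability is undecidable over bilinear plants of arbitrary dimension (Theorem 4). Hence the scaling condition of Kuntz and Rawlings cannot be replaced by a necessary and sufficient condition that an algorithm can check.

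For fixed $\varepsilon>0$ and $\lambda$, some positive margin is to be expected, since the penalty is inactive near the setpoint. To our knowledge, the sharp order, the threshold, and the undecidability are new. The plants in our counterexamples are polynomial, and zero input drives each of them to the origin in two steps for every parameter value. The failures are thus caused by the controller.

Several ideas are borrowed. The descent estimate follows the warm-start argument of Allan et al. (2017) and Kuntz and Rawlings (2024). In the two-state example, an optimal plan touches a constraint and a small error forces a switch to another plan. This mechanism is due to Grimm et al. (2004), for hard constraints. That softening weights affect closed-loop stability goes back at least to Zafiriou and Chiou (1992). Our reduction starts from Blondel et al. (2001), as does the proof by Löfberg (2026) that *global nominal* stability of linear MPC is undecidable when no stabilizing terminal conditions are imposed. Our instances satisfy such conditions, and the undecidable property is local.

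Section 2 states the problem and introduces the main example. Section 3 defines the margin, and Section 4 gives the basic descent estimate. Section 5 contains the guarantees and Section 6 their limits. Technical proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $1$-norm, and $|x|_Q^2:=x^\top Qx$. The positive part $(\cdot)_+$ acts componentwise, and $\mathbf 1$ is the vector of ones. Input sequences are bold. We set $\operatorname{lev}_\rho V:=\{x\mid V(x)\le\rho\}$. The class $\mathcal{KL}$ has its usual meaning. In proofs, $C$ denotes a positive constant that may change from line to line.

## 2 Problem statement

The plant and its model are
$$x^+=f(x,u,\theta),\qquad x^+=\hat f(x,u):=f(x,u,0), \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb U\subseteq\mathbb R^m$, and an unknown, possibly time-varying parameter $\theta\in\mathbb R^{n_\theta}$.

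### 2.1 Soft-constrained MPC and basic assumptions

Fix a horizon $N$. Let $\hat x(k)$ be the solution of the model from $x$ under $\mathbf u\in\mathbb U^N$. Let $\mathcal U_N(x)$ be the set of *admissible* sequences, those with $\hat x(N)\in\mathbb X_f$, and let $\mathcal X_N$ be the set of states for which one exists. The tracking cost and the total penalty are
$$J(x,\mathbf u):=\sum_{k=0}^{N-1}\big(|\hat x(k)|_Q^2+|u(k)|_R^2\big)+|\hat x(N)|_{P_f}^2,\qquad \Pi(x,\mathbf u):=\sum_{k=0}^{N-1}p(\hat x(k))+p_f(\hat x(N)).$$
For a weight $\lambda\in[0,\infty)$, the MPC problem is
$$V_\lambda^0(x):=\min_{\mathbf u\in\mathcal U_N(x)}V_\lambda(x,\mathbf u),\qquad V_\lambda:=J+\lambda\Pi, \tag{2}$$
with $V_\lambda^0:=\infty$ outside $\mathcal X_N$. The control law $\kappa_N(x)$ is the first input of a minimizer. All results hold for every selection of minimizers.

**Assumption 1 (Plant).** The function $f$ is twice continuously differentiable, and $f(0,0,\theta)=0$ for all $\theta$.

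**Assumption 2 (Quadratic design).** The set $\mathbb U$ is a compact polyhedron containing the origin. The matrices $Q,R,P_f$ are positive definite, and $\mathbb X_f=\{x\mid |x|_{P_f}^2\le c_f\}$ with $c_f>0$. There is a law $\kappa_f:\mathbb X_f\to\mathbb U$ such that
$$|\hat f(x,\kappa_f(x))|_{P_f}^2\le|x|_{P_f}^2-|x|_Q^2-|\kappa_f(x)|_R^2\qquad\forall x\in\mathbb X_f .$$

Let $\sigma>0$ be the smallest of the eigenvalues of $Q$, $R$, and $P_f$. Assumption 2 gives $\gamma\in(0,1)$ with
$$|\hat f(x,\kappa_f(x))|_{P_f}\le\gamma|x|_{P_f}\qquad\forall x\in\mathbb X_f. \tag{3}$$

We let the constraints move while their normals stay fixed. To express this, fix a finite set $G\subset\mathbb R^n$ and a number $a_f\in(0,1]$.

**Assumption 3 (Penalty with back-off $\varepsilon\in[0,1]$).** Each of $p$ and $p_f$ is nonnegative and is a maximum of finitely many affine functions with gradients in $G$. We have $p(x)=0$ for $|x|\le\varepsilon$, $p_f(x)=0$ for $|x|\le a_f\varepsilon$, and
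$$p_f(\hat f(x,\kappa_f(x)))\le p_f(x)-p(x)\qquad\forall x\in\mathbb X_f .$$

*Constants below may depend on $f$, $N$, $G$, $a_f$, and the data in Assumption 2. They never depend on $\lambda$, $\varepsilon$, or the particular pair $(p,p_f)$, unless we say so.*

**Remark 1.** Every quadratic design can be softened in this way, without changing $\mathcal X_N$. Let $p(x)=\sum_{i=1}^q(c_i^\top x-b_i)_+$ with $|c_i|=1$ and $b_i\ge\varepsilon$. Choose a polyhedral norm with $|x|_{P_f}\le\sqrt\sigma\|x\|\le\gamma^{-1/2}|x|_{P_f}$. Then $p(x)\le q(\|x\|-\varepsilon)_+$, and (3) gives $\|\hat f(x,\kappa_f(x))\|\le\sqrt\gamma\|x\|$ on $\mathbb X_f$. So Assumption 3 holds with
$$p_f(x):=\frac{q}{1-\sqrt\gamma}\,(\|x\|-\varepsilon)_+,$$
and with $G$ and $a_f$ independent of the $b_i$ and $\varepsilon$. The same $p_f$ serves for the $\ell_\infty$ penalty.

### 2.2 Motivating example

Consider the plant
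$$x_1^+=(3+\theta)u_1-u_2,\qquad x_2^+=x_1+u_1(x_1-u_1), \tag{4}$$
with $\mathbb U:=[0,\frac1{20}]\times[0,\frac15]$, the soft constraint $x_2\le\varepsilon$, and the stage cost
$$\ell(x,u):=|x|^2+|u|^2+\lambda(x_2-\varepsilon)_+ . \tag{5}$$
Its linearization is controllable. Assumptions 1–3 hold for any $c_f>0$ with
$$\kappa_f:=0,\qquad P_f:=\operatorname{diag}(2,1),\qquad p_f(x):=(x_1-\varepsilon)_++(x_2-\varepsilon)_+ . \tag{6}$$

We first describe the closed loop informally. Suppose $x_1$ exceeds $\varepsilon$ by a tiny amount $d$, so that a violation costing $\lambda d$ is one step away. A small $u_1$ makes the violation worse. Removing it takes $u_1>x_1$, at a cost of order $\varepsilon^2$, and the controller pays this once $\lambda d\gg\varepsilon^2$. The move also raises the next value of $x_1$. The optimizer uses $u_2$ to bring the predicted value back to $\varepsilon$, and no further. The gain error then adds $\theta u_1\approx\theta\varepsilon$, so the situation repeats whenever $\theta\gg\varepsilon/\lambda$.

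Theorem 3 makes this precise. For instance, take $\varepsilon=0.01$, $\lambda=1000$, and $N\ge3$. Then $\theta=1.2\times10^{-4}$, a gain error of $0.004\%$, gives the closed loop an attracting steady state near $(0.01,0.01)$.

## 3 Strong stability and the mismatch margin

Consider the closed-loop system
$$x^+=f(x,\kappa_N(x),\theta),\qquad|\theta|\le\delta. \tag{7}$$
A set $X\subseteq\mathcal X_N$ is *robustly positive invariant* (RPI) if no solution of (7) starting in $X$ leaves it.

**Definition 1 (Strong stability; Kuntz and Rawlings, 2024).** The system (7) is *strongly asymptotically stable* (SAS) in an RPI set $X$ if there is $\beta\in\mathcal{KL}$ such that $|x(k)|\le\beta(|x(0)|,k)$ for all solutions starting in $X$. It is *strongly exponentially stable* (SES) if one can take $\beta(s,k)=cs\tau^k$ with $\tau\in(0,1)$.

**Definition 2 (Margin).** For $\rho>0$, let $\mathcal S:=\operatorname{lev}_\rho V_\lambda^0$. The *mismatch margin* $\delta^*(\rho)$ is the supremum of those $\delta\ge0$ for which $\mathcal S$ is RPI and (7) is SAS in $\mathcal S$.

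## 4 Inherent robustness of soft-constrained MPC

We need a robust descent inequality that is explicit in the weight and the back-off. We state it for an auxiliary weight $\mu$, which need not be the one the controller uses. Call $\mathbf u\in\mathcal U_N(x)$ *nearly $\mu$-optimal* if
$$V_\mu(x,\mathbf u)\le V_\mu^0(x)+\tfrac\sigma2|x|^2 .$$

**Proposition 1.** Suppose Assumptions 1–3 hold. For each $r>0$ there exist $K\ge\max\{1,\sigma\}$ and $\delta_0>0$ such that, for all $\mu\ge0$ and all $x\in\mathcal X_N$ with $|x|\le r$:

(a) $\sigma|x|^2\le V_\mu^0(x)\le K|x|^2+K\mu|x|$;

(b) if $\mathbf u$ is nearly $\mu$-optimal and $|\theta|\le\delta_0$, then $x^+:=f(x,u(0),\theta)$ lies in $\mathcal X_N$ and
$$V_\mu^0(x^+)\le V_\mu^0(x)-\tfrac\sigma4|x|^2+K\mu^2|\theta|^2; \tag{8}$$

(c) if $K|x|\le\varepsilon$, the last term may be omitted in both (a) and (8).

See Appendix A.1 for the proof. For bounded weights, (8) reduces strong stability to a local question (see Appendix A.2).

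**Proposition 2.** Suppose Assumptions 1–3 hold. Let $\rho,r,c,\delta_1>0$, $\tau\in(0,1)$, and $\bar\lambda\in[0,\infty)$. There exists $\delta>0$ with the following property. If $\lambda\le\bar\lambda$ and the closed-loop solutions satisfy
$$|x(k)|\le c\tau^k|x(0)|\quad\text{whenever }|x(0)|\le r\text{ and }\sup_k|\theta(k)|\le\delta_1, \tag{9}$$
then $\mathcal S$ is RPI and (7) is SES in $\mathcal S$.

## 5 Stability despite mismatch

### 5.1 General weights

By Proposition 1, descent can fail only where $\varepsilon/K<|x|<C\lambda|\theta|$. Our first result follows by making this region empty.

**Theorem 1.** Suppose Assumptions 1–3 hold. For each $\rho>0$ there exists $c>0$ such that, for all $\varepsilon\in(0,1]$ and $\lambda\ge0$, the set $\mathcal S$ is RPI and (7) is SES in $\mathcal S$ with
$$\delta:=\frac{c\,\varepsilon}{\varepsilon+\lambda}.$$
The constants in the exponential bound may depend on $\lambda/\varepsilon$.

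*Proof.* Apply Proposition 1 with $r:=\sqrt{\rho/\sigma}$ and $\mu:=\lambda$, and let $c:=\min\{\delta_0,\sqrt{\sigma/(8K^3)}\}$. Take $x\in\mathcal S$ and $|\theta|\le\delta$, so that $|\theta|\le\delta_0$ and $\lambda|\theta|\le c\varepsilon$. If $K|x|>\varepsilon$, the last term of (8) is at most $K^3c^2|x|^2\le\frac\sigma8|x|^2$. Otherwise it is absent. Splitting (a) in the same way, we obtain
$$\sigma|x|^2\le V_\lambda^0(x)\le K(1+K\lambda/\varepsilon)|x|^2,\qquad V_\lambda^0(x^+)\le V_\lambda^0(x)-\tfrac\sigma8|x|^2 .$$
Thus $\mathcal S$ is RPI and $V_\lambda^0$ decays geometrically, which gives SES. $\square$

### 5.2 Small weights and linear models

The margin in Theorem 1 vanishes with the back-off. A small weight or a linear model prevents this.

**Theorem 2.** Suppose Assumptions 1–3 hold. There exists $\lambda_0\in(0,\infty]$, with $\lambda_0=\infty$ if $\hat f$ is linear, such that:

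(a) there exist $r,c,\delta_1>0$ and $\tau\in(0,1)$ such that (9) holds for every $\varepsilon\in[0,1]$ and every finite $\lambda\le\lambda_0$;

(b) for each $\rho>0$ and each finite $\bar\lambda\le\lambda_0$, there exists $\delta>0$ such that $\mathcal S$ is RPI and (7) is SES in $\mathcal S$, for every $\varepsilon\in[0,1]$ and $\lambda\le\bar\lambda$.

When $\varepsilon=0$, the function $V_\lambda^0$ is of no direct use near the origin. A perturbation can raise it by order $\lambda|\theta||x|$, while its guaranteed decrease is only of order $|x|^2$. We instead analyze the controller with a much smaller weight, proportional to the size of the state. The next proposition permits this (see Appendix A.3).

**Proposition 3.** Suppose Assumptions 1–3 hold. There exist $\Lambda\ge1$, $r_1\in(0,1]$, and $\lambda_0\in(0,\infty]$, with $\lambda_0=\infty$ if $\hat f$ is linear, such that the following holds. If $|x|\le r_1$, then $x\in\mathcal X_N$. If also $\Lambda|x|\le\mu\le\lambda\le\lambda_0$, then every minimizer of (2) is nearly $\mu$-optimal.

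*Proof of Theorem 2.* Take $\Lambda,r_1,\lambda_0$ from Proposition 3, and $K,\delta_0$ from Proposition 1 with radius $1$. Choose $D$ so large that $L:=\sqrt{K(1+D)/\sigma}$ satisfies $\Lambda L\le D$. This is possible because $L$ grows like $\sqrt D$. Set $r:=r_1/L$, and choose $\delta_1\in(0,\delta_0]$ with $KD^2\delta_1^2\le\sigma/32$.

At the origin the only minimizer is $\mathbf u=0$, so the origin is a steady state. Let $0<s:=|x(0)|\le r$ and $\mu:=\min\{\lambda,Ds\}$. Proposition 1(a) gives $V_\mu^0(x(0))\le\sigma L^2s^2$.

Consider any $x$ with $V_\mu^0(x)\le\sigma L^2s^2$ and $|x|\ge s/2$. Then $|x|\le Ls\le r_1$. The sequence computed by the controller at $x$ is nearly $\mu$-optimal. This is trivial if $\mu=\lambda$. Otherwise $\mu=Ds\ge\Lambda|x|$, and Proposition 3 applies. Hence (8) gives
$$V_\mu^0(x^+)\le V_\mu^0(x)-\tfrac{\sigma}{16}s^2+KD^2\delta_1^2s^2\le V_\mu^0(x)-\tfrac\sigma{32}s^2 .$$
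So the solution reaches $\{|x|<s/2\}$ within $k_0:=\lfloor32L^2\rfloor+1$ steps, and $|x|\le Ls$ until then. Restarting the argument there, with a new $\mu$, yields
$$|x(k)|\le L\,2^{-\lfloor k/k_0\rfloor}|x(0)|.$$
This proves (a). Part (b) follows from Proposition 2. $\square$

**Remark 2.** A constraint qualification also gives $\lambda_0=\infty$. Let $\Pi':=\Pi-p(x)$ be the predicted part of the penalty. Suppose that, for $(x,\mathbf u)$ near zero, there is $\mathbf u'\in\mathbb U^N$ with $\Pi'(x,\mathbf u')=0$ and $|\mathbf u-\mathbf u'|\le C\,\Pi'(x,\mathbf u)$, uniformly in $\varepsilon$.

Applying this to $\mathbf u=0$ shows that, for small $x$, minimizers satisfy $|\mathbf u|\le C|x|$ for every weight. Comparing a minimizer for the weight $\mu$ with its $\mathbf u'$ then gives $\mu\Pi'\le C|x|\Pi'$. So all weights above $C|x|$ have the same minimizers, and Proposition 3 holds with $\lambda_0=\infty$. In (4) this qualification fails, because the current input affects $x_2^+$ only at second order.

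## 6 Limits of strong stability

### 6.1 Sharpness of the margin

We return to the example of Section 2.2, now with arbitrary terminal ingredients.

**Theorem 3.** Consider the MPC of (4) with stage cost (5), any horizon $N\ge3$, any terminal set containing the origin, and any nonnegative terminal cost vanishing at the origin. Let $\varepsilon\in[0,\frac1{50}]$, and let $\theta\in(0,\frac1{50}]$ be constant with
$$\lambda\theta\ge11(\varepsilon+\theta). \tag{10}$$
Then
$$x^*:=\Big(\frac{\varepsilon+\theta^2}{1-\theta},\ \varepsilon\Big)\ne0$$
is a locally exponentially stable steady state of the closed loop, and the optimal cost at $x^*$ is at most $13(\varepsilon+\theta)^2$. If $\varepsilon=0$, every solution with $0<x_1(0)\le x_1^*$ converges to $x^*$, so the origin is unstable.

The proof rests on an exact solution of the nonconvex MPC problem (see Appendix A.4). For $d>0$, let $\bar a=\bar a(d)$ be the positive root of
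$$\bar a\,(\bar a-\varepsilon-d)=d. \tag{11}$$
When $x_1=\varepsilon+d$, this is the value of $u_1$ that gives $x_2^+=\varepsilon$.

**Proposition 4.** Consider the MPC of Theorem 3 with $\lambda\ge11$. Suppose $x_1=\varepsilon+d$ with $d>0$, $\bar a\le\frac1{20}$, and $\lambda d>10\bar a^2$. Then an optimal sequence exists, every optimal sequence has $u(0)=(\bar a,\,3\bar a-\varepsilon)$, and the optimal cost is at most $\ell(x,0)+10\bar a^2$.

*Proof of Theorem 3.* Condition (10) implies $\lambda\ge11$. Wherever Proposition 4 applies, the closed loop is
$$d^+=\theta\,\bar a(d),\qquad x_2^+=\varepsilon. \tag{12}$$
Let $a^*:=(\varepsilon+\theta)/(1-\theta)$ and $d^*:=\theta a^*$. Then $a^*-\varepsilon-d^*=\theta$, so $\bar a(d^*)=a^*$. Also $x_1^*=\varepsilon+d^*=a^*-\theta$.

We have $a^*\le\frac{50}{49}(\varepsilon+\theta)<\frac1{20}$. By (10), $\lambda\theta>10a^*$, that is, $\lambda d^*>10(a^*)^2$. So (12) holds in a neighborhood of $x^*$, and $x^*$ is a steady state. Both of its coordinates lie in $[0,a^*]$ and it satisfies the constraint. Its optimal cost is therefore at most $12(a^*)^2\le13(\varepsilon+\theta)^2$.

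Differentiating (11) and using $a^*\ge\theta$ gives
$$0<\theta\,\bar a'(d^*)=\frac{\theta(1+a^*)}{a^*+\theta}\le\frac{1+a^*}2<1 .$$
This proves local exponential stability.

Finally, let $\varepsilon=0$, so that $d=\bar a^2/(1+\bar a)$. For $0<d<d^*$ we have $\bar a<a^*$ and $\lambda d\ge11\bar a^2/1.05>10\bar a^2$, so (12) holds. Moreover $d^+<d^*$ and $d^+/d=\theta(1+\bar a)/\bar a>1$. Hence $d(k)$ increases to the only positive fixed point, $d^*$. $\square$

**Corollary 1.** Consider the MPC defined by (4)–(6), with $N\ge3$ and $c_f,\rho>0$ fixed. There exists $c>0$ such that, for all $\lambda\ge22$ and $0\le\varepsilon\le\min\{\frac1{50},\sqrt{\rho/52}\}$,
$$c\,\frac\varepsilon\lambda\le\delta^*(\rho)\le22\,\frac\varepsilon\lambda .$$

*Proof.* Let $\varepsilon>0$. The lower bound follows from Theorem 1. For the upper bound, $\theta:=22\varepsilon/\lambda\le\varepsilon$ satisfies (10), and $V_\lambda^0(x^*)\le52\varepsilon^2\le\rho$. So $\mathcal S$ contains a nonzero steady state. For $\varepsilon=0$, apply Theorem 3 with $\theta\to0^+$. $\square$

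**Remark 3.** The loss of margin is abrupt. With the terminal ingredients (6), $N\ge2$, and $\lambda\le9$, the MPC applies $u=0$ whenever $x_1\le\frac3{20}$ (Appendix A.5). From such states it reaches the origin in two steps for *every* $\theta$ and $\varepsilon$. For $\lambda\ge11$ and $\varepsilon=0$, Theorem 3 shows that the margin is zero.

**Remark 4.** The constraint is not in conflict with strong stability. Apply $u=0$ if $x_1\le\varepsilon$ and $u=(\bar a,4\bar a)$ otherwise, wherever $\bar a\le\frac1{20}$. For all $|\theta|\le1$ this gives $x_2^+\le\varepsilon$ and $x_1^+\le0$. So this feedback enforces the constraint and reaches the origin in three steps, in particular from $x^*$.

**Remark 5.** In (4) the input $u=0$ lies on the boundary of $\mathbb U$. This only keeps the dimension small. Appendix A.5 gives a four-state quadratic plant, with the origin in the interior of $\mathbb U$, that has a nonzero steady state under the hypotheses of Theorem 3 with $13$ in place of $11$.

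### 6.2 Undecidability on the constraint boundary

For $\varepsilon=0$, Theorems 2 and 3 show that strong stability may hold or fail. We now show that no algorithm separates the two cases.

Given $M\in\mathbb Q^{m\times m}$, consider the bilinear plant with state $x=(x_1,x_2,x_3)\in\mathbb R^m\times\mathbb R\times\mathbb R$,
$$x_1^+=u,\qquad x_2^+=x_3-u^\top Mx_1,\qquad x_3^+=\theta\,\mathbf 1^\top u. \tag{13}$$
Let $\mathbb U:=[0,1]^m$ and $\ell(x,u):=|x|^2+|u|^2+4(x_2)_+$. Assumptions 1–3 hold with $\varepsilon=0$, $\kappa_f:=0$, $P_f:=\operatorname{diag}(I,1,2)$, $c_f:=1$, and $p_f(x):=(x_2)_++(x_3)_+$. Define
$$\Gamma(\xi):=(M\xi)_+,\qquad\xi\in\mathbb R^m .$$

**Theorem 4.** Fix $N\ge2$ and $\rho>0$, and consider the MPC of (13). The nominal closed loop reaches the origin in two steps from every state. Moreover:

(a) if every orbit of $\Gamma$ tends to zero, then $\mathcal S$ is RPI and (7) is SES in $\mathcal S$ for some $\delta>0$;

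(b) otherwise, for every constant $\theta>0$, the origin is not locally asymptotically stable.

Consequently, no algorithm decides from $m$ and $M$ whether $\delta^*(\rho)>0$.

The last claim uses the following homogeneous form of a theorem of Blondel et al. (2001), derived in Appendix A.6.

**Proposition 5.** It is undecidable, given a square rational matrix $M$, whether every orbit of $\Gamma$ tends to zero.

*Proof of Theorem 4.* Constants in this proof may depend on $M$.

*Control law.* The model predicts $\hat x_3(1)=0$. Zero inputs from time $1$ onward therefore give $\hat x(2)=0$, which is admissible and incurs no further cost. Hence $\kappa_N(x)$ is the unique minimizer over $\mathbb U$ of the strictly convex function
$$2|u|^2+\psi(x_3-u^\top Mx_1),\qquad\psi(y):=y^2+4y_+ .$$
If $x_3=0$, the minimizer is $u=0$. This proves the claim about the nominal loop.

The optimality condition says that $u$ is the projection onto $\mathbb U$ of $(\phi+x_2^+/2)Mx_1$, for some $\phi\in[0,1]$ that equals $1$ when $x_2^+>0$. Since $|x_2^+|\le C|x|$, the upper input bounds are inactive for small $|x|$. There,
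$$x_1^+=u=\big((\phi+x_2^+/2)Mx_1\big)_+,\qquad|u|\le C|x_1|,\qquad|u-\phi\,\Gamma(x_1)|\le C|x||x_1|. \tag{14}$$

*Part (a).* The map $\Gamma$ is Lipschitz and positively homogeneous. By compactness of the unit sphere, every orbit halves its norm within a bounded number of steps. So the orbits decay uniformly exponentially, and there is $j$ with $|\Gamma^j(\xi)|\le|\xi|/2$ for all $\xi$.

The function $\nu(\xi):=\sum_{k=0}^{j-1}|\Gamma^k(\xi)|$ is Lipschitz and positively homogeneous. It satisfies $\nu(\xi)\ge|\xi|$ and $\nu(\phi\,\Gamma(\xi))\le\nu(\xi)-|\xi|/2$ for $\phi\in[0,1]$. Let $W(x):=\nu(x_1)+|x_2|+2|x_3|$. By (13) and (14),
$$W(x^+)\le W(x)-\big(\tfrac12-C|x|-C|\theta|\big)|x_1|-|x_2|-|x_3| .$$
For small $|x|$ and $|\theta|$ this gives $W(x^+)\le W(x)-|x|/4$. Since $|x|\le W(x)\le C|x|$, the bound (9) follows, and Proposition 2 completes the argument.

*Part (b).* Choose $\xi$ whose orbit does not tend to zero. Replacing $\xi$ by $\Gamma(\xi)$, we may assume $\xi\ge0$. For $s>0$, start from $x(0):=(s\xi,\,0,\,s\theta\mathbf 1^\top\xi)$. At all times, $x_1\ge0$ and $x_3=\theta\mathbf 1^\top x_1\ge\theta|x_1|$. So there is $r_\theta>0$, independent of $s$, such that
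$$x_2^+\ge\theta|x_1|-C|x_1|^2>0\qquad\text{whenever }|x|\le r_\theta\text{ and }x_1\ne0 .$$
In that case (14) gives $x_1^+=(1+x_2^+/2)\,\Gamma(x_1)$. By induction, $x_1(k)=s_k\Gamma^k(\xi)\neq0$ with $s_k\ge s$, as long as the solution stays in the ball of radius $r_\theta$. The solution therefore either leaves this ball or fails to converge to zero. Since $s$ is arbitrarily small, (b) follows.

The set $\mathcal S$ is a neighborhood of the origin. By (a) and (b), $\delta^*(\rho)>0$ if and only if every orbit of $\Gamma$ tends to zero. Now apply Proposition 5. $\square$

**Remark 6.** The control law and value function in Theorem 4 are the same for every terminal set containing the origin. Taking a sublevel set of the full terminal cost, the instances satisfy the continuity, constraint, terminal, stage cost, steady-state, and differentiability assumptions of Kuntz and Rawlings (2024). Strong stability is thus undecidable within their general-cost class.

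### 6.3 A linear counterexample with a conic constraint

Theorem 2 also needs the constraints to be polyhedral. Consider the linear plant
$$x^+=(\theta u,\ x_1,\ u),\qquad\mathbb U:=[-1,1],$$
with $Q=I$, $R=1$, $N\ge2$, and any $\lambda>0$. Penalize a second-order cone constraint with apex at the setpoint:
$$p(x):=\Big(\sqrt{x_2^2+x_3^2}-x_1-x_3\Big)_+ .$$
With $\kappa_f:=0$, $P_f:=\operatorname{diag}(2,1,1)$, and $p_f(x):=p(x)+|x_1|$, Assumptions 1–3 hold for $\varepsilon=0$, except that the penalties are not polyhedral.

As in the last proof, zero inputs are optimal after the first step. So $\kappa_N(x)$ minimizes the strictly convex function $2u^2+\lambda\big(\sqrt{x_1^2+u^2}-u\big)$. For small $\theta\ne0$, let
$$u^*:=\tfrac\lambda4\big(1-(1+\theta^2)^{-1/2}\big)\in(0,1).$$
When $x_1=\theta u^*$, the derivative vanishes at $u^*$. Hence $(\theta u^*,\theta u^*,u^*)$ is a nonzero steady state. It tends to the origin as $\theta\to0$, so $\delta^*(\rho)=0$ for every $\rho>0$ and every positive weight.

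## 7 Conclusion

For $C^2$ plants and polyhedral constraints, the strong stability of quadratic-cost MPC extends to exact penalties when the setpoint is backed off, the weight is small, or the model is linear. For nonlinear models and large weights, the worst-case margin has order exactly $\varepsilon/\lambda$. A designer who doubles the weight may therefore have to double the back-off, or halve the model error, to keep the closed loop converging. With no back-off, even a bilinear term can destroy strong stability, and whether it does is undecidable.

Some questions remain. The constants in Theorems 1 and 2 depend on the horizon, and we have not shown that they can be made uniform, as Moldenhauer et al. (2026) did for quadratic costs. Our counterexamples are worst cases that violate the qualification in Remark 2, so intermediate rates may hold for other classes of plants. Finally, Theorem 4 uses unbounded dimension, and we leave the fixed-dimension problem open.

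## Appendix A Proofs

### A.1 Proof of Proposition 1

Take $|\theta|\le1$. All states and inputs below lie in a fixed compact set. The functions $p$ and $p_f$ vanish at the origin and have a Lipschitz constant determined by $G$. Each claim remains true when $K$ is increased.

*Bounds.* For all $(x,\mathbf u)$,
$$J(x,\mathbf u)\ge\sigma\Big(\sum_{k=0}^N|\hat x(k)|^2+|\mathbf u|^2\Big), \tag{15}$$
which gives the lower bound. For $x\in\mathbb X_f$, iterating $\kappa_f$ gives $V_\mu^0(x)\le|x|_{P_f}^2+\mu p_f(x)$. For $x\notin\mathbb X_f$, the norm $|x|$ is bounded below while $J$ and $\Pi$ are bounded above. This proves (a). For large $K$, the condition $K|x|\le\varepsilon\le1$ implies $x\in\mathbb X_f$ and $p_f(x)=0$. This proves the first half of (c).

*Feasibility.* Let $z:=(x,u(0))$ and $\hat x^+:=\hat f(z)$, and define the warm start
$$\tilde{\mathbf u}:=(u(1),\dots,u(N-1),\kappa_f(\hat x(N))).$$
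Assumption 1 gives
$$|x^+-\hat x^+|=\Big|\int_0^1[\partial_zf(tz,\theta)-\partial_zf(tz,0)]\,z\,dt\Big|\le C|\theta||z| .$$
So the model trajectories from $x^+$ and $\hat x^+$ under $\tilde{\mathbf u}$ differ by at most $C|\theta||z|$ over the horizon. By (3), the second one ends with $P_f$-norm at most $\gamma\sqrt{c_f}$. Since $|z|$ is bounded, $\tilde{\mathbf u}\in\mathcal U_N(x^+)$ for all $|\theta|\le\delta_0$, if $\delta_0$ is small.

*Descent.* The two terminal inequalities give $V_\mu(\hat x^+,\tilde{\mathbf u})\le V_\mu(x,\mathbf u)-\sigma|z|^2$. Let $\omega:=\sqrt{J(x,\mathbf u)}$. By (15) and (3), both trajectories are bounded by $C\omega$. Passing from $\hat x^+$ to $x^+$ therefore changes $J$ by at most $C|\theta||z|\omega$ and $\Pi$ by at most $C|\theta||z|$. Near optimality and (a) give $\omega\le C(|x|+\mu)$. Hence
$$V_\mu^0(x^+)\le V_\mu^0(x)-\tfrac\sigma2|z|^2+C|\theta||z|^2+C\mu|\theta||z|. \tag{16}$$
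Shrink $\delta_0$ so that $C\delta_0\le\sigma/8$, and bound the last term by $\frac\sigma8|z|^2+2C^2\mu^2|\theta|^2/\sigma$. This proves (8).

If $K|x|\le\varepsilon$, the first half of (c) gives $\omega\le C|x|$. After one more increase of $K$, both trajectories stay in $\{|x|\le a_f\varepsilon\}$, where the penalties vanish. The last term of (16) is then absent, which completes (c). $\square$

### A.2 Proof of Proposition 2

Apply Proposition 1 with radius $\sqrt{\rho/\sigma}$ and $\mu=\lambda$. Choose $r'\in(0,r]$ and $\delta\in(0,\min\{\delta_0,\delta_1\}]$ so that, with $e:=\sigma r'^2/8$,
$$K(r'^2+\bar\lambda r')+e\le\rho,\qquad K\bar\lambda^2\delta^2\le e .$$
Let $x\in\mathcal S$. If $|x|\ge r'$, then (8) shows that $V_\lambda^0$ falls by at least $e$. If $|x|<r'$, then (a) and (8) give $V_\lambda^0(x^+)\le\rho$. So $\mathcal S$ is RPI.

A solution with $|x(0)|\ge r'$ enters $\{|x|<r'\}$ within $\rho/e+1$ steps. Until then, $|x(k)|\le\sqrt{\rho/\sigma}\,|x(0)|/r'$. Afterward (9) applies. Together these bounds give SES. $\square$

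### A.3 Proof of Proposition 3

Let $\bar J$, $\bar\Pi$, and $\bar V_\mu=\bar J+\mu\bar\Pi$ be the costs obtained when $\hat f$ is replaced by its linearization at the origin. Write $w:=(x,\mathbf u)$. The function $\bar J$ is a quadratic form with $\bar J(w)\ge\sigma|w|^2$.

*Step 1: the linearized problem.* We claim there is $\Lambda\ge1$ such that each $x$ has a sequence $\bar{\mathbf u}\in\mathbb U^N$ with these properties:

1. $\bar w:=(x,\bar{\mathbf u})$ satisfies $|\bar w|\le\Lambda|x|$;
2. $\bar{\mathbf u}$ minimizes $\bar\Pi(x,\cdot)$ over $\mathbb U^N$;
3. $\bar{\mathbf u}$ minimizes $\bar V_\mu(x,\cdot)$ over $\mathbb U^N$ for every $\mu\ge\Lambda|x|$.

This is the exact regularization of Mangasarian and Meyer (1979), with a threshold proportional to $|x|$. We use the bound of Hoffman (1952): for each matrix $E$ there is $H$ such that
$$\operatorname{dist}(v,\{v'\mid Ev'\le b\})\le H\max_i\big((Ev-b)_i\big)_+$$
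for all $v$ and all $b$ for which the set is nonempty.

The function $\bar\Pi(x,\cdot)$ is a maximum of affine functions whose gradients lie in a fixed finite set, and we keep one piece per gradient. Let $\pi\ge0$ be its minimum over $\mathbb U^N$ and $\mathcal M$ its set of minimizers. Then $\mathcal M$ is described by the inequalities of $\mathbb U^N$ together with the requirement that each piece be at most $\pi$. Only finitely many coefficient matrices occur, so a single $H$ gives
$$\operatorname{dist}(\mathbf u,\mathcal M)\le H\,(\bar\Pi(x,\mathbf u)-\pi)\qquad\forall\mathbf u\in\mathbb U^N. \tag{17}$$

Since $\bar\Pi(x,0)\le C|x|$, the set $\mathcal M$ contains a point of norm at most $C|x|$. Let $\bar{\mathbf u}$ minimize $\bar J(x,\cdot)$ over $\mathcal M$. Then $|\bar w|\le C|x|$, and $g:=\nabla_{\mathbf u}\bar J(\bar w)$ satisfies $|g|\le C|x|$.

For $\mathbf u\in\mathbb U^N$, let $\mathbf u'$ be its projection onto $\mathcal M$. Optimality gives $g^\top(\mathbf u'-\bar{\mathbf u})\ge0$. By convexity and (17),
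$$\bar J(x,\mathbf u)\ge\bar J(\bar w)+g^\top(\mathbf u-\mathbf u')\ge\bar J(\bar w)-H|g|\,(\bar\Pi(x,\mathbf u)-\pi).$$
So $\bar{\mathbf u}$ minimizes $\bar V_\mu(x,\cdot)$ whenever $\mu\ge H|g|$, and the claim follows.

*Step 2: the nonlinear problem.* The predicted trajectory is a $C^2$ function of $w$ that vanishes at zero. Its derivative there is the linearized prediction. By Taylor's theorem there is $h\ge0$, with $h=0$ if $\hat f$ is linear, such that
$$|J(w)-\bar J(w)|\le h|w|^3,\qquad|\Pi(w)-\bar\Pi(w)|\le h|w|^2$$
for all $|x|\le1$ and $\mathbf u\in\mathbb U^N$. By property 1, we can choose $r_1\le1$ so that $\bar{\mathbf u}\in\mathcal U_N(x)$ whenever $|x|\le r_1$.

Let $|x|\le r_1$ and $\Lambda|x|\le\mu\le\lambda$. For $\nu\in\{\mu,\lambda\}$, let $w_\nu=(x,\mathbf u_\nu)$ be optimal for the weight $\nu$. Since $|x|\le\lambda$, (15) and Proposition 1(a) give $|w_\nu|\le C\lambda$. Also $|\bar w|\le\lambda$. So at the three points $\bar w,w_\mu,w_\lambda$, and for all $t\in[0,\lambda]$,
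$$|V_t(w)-\bar V_t(w)|\le\eta|w|^2,\qquad\eta:=Ch\lambda. \tag{18}$$

Since $V_\nu(w_\nu)\le V_\nu(\bar w)$, the inequality
$$\bar V_t(w_\nu)-\bar V_t(\bar w)\le\eta\,(|w_\nu|^2+|\bar w|^2) \tag{19}$$
holds for $t=\nu$. By property 2 its left side is nondecreasing in $t$, so it holds for all $t\in[0,\nu]$.

Suppose $\eta\le\sigma/2$. Then (19) with $t=0$ gives $|w_\nu|\le C|x|$. Now use (19) with $\nu=\lambda$ and $t=\mu$, property 3, and (18):
$$V_\mu(w_\lambda)\le\bar V_\mu(\bar w)+C\eta|x|^2\le\bar V_\mu(w_\mu)+C\eta|x|^2\le V_\mu^0(x)+C\eta|x|^2 .$$
Choose $\lambda_0$ so that $\lambda\le\lambda_0$ makes both $\eta$ and the last coefficient $C\eta$ at most $\sigma/2$. If $h=0$, this imposes no restriction. $\square$

### A.4 Proof of Proposition 4

Let $s:=x_1=\varepsilon+d$ and $y(a):=s+a(s-a)$. By (11), $\bar a>s>\varepsilon$ and $y(\bar a)=\varepsilon$. For any $\mathbf u\in\mathbb U^N$, put $a:=u_1(0)$ and $v:=3a-u_2(0)\le\frac3{20}$, so that $\hat x(1)=(v,y(a))$.

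*Step 1: a lower bound on the cost.* Let $b:=u_1(1)\ge0$ and $y_2:=\hat x_2(2)=v+b(v-b)$. Since $N\ge3$, the cost contains the terms $v^2+b^2+y_2^2+\lambda(y_2-\varepsilon)_+$. We have
$$y_2^2\ge v^2+2vb(v-b)\ge v^2-0.3\,b^2 .$$
If $v>\varepsilon$, then $y_2\ge v-b^2$, so $0.7\,b^2+\lambda(y_2-\varepsilon)_+\ge0.7(v-\varepsilon)$. All other terms are nonnegative. Hence the cost is at least $\ell(x,0)+\Phi(a,v)$, where
$$\Phi(a,v):=a^2+(3a-v)^2+2v^2+0.7(v-\varepsilon)_++y(a)^2+\lambda(y(a)-\varepsilon)_+ .$$

The input $u(0)=(\bar a,3\bar a-\varepsilon)\in\mathbb U$, followed by zeros, gives the states $(\varepsilon,\varepsilon)$, $(0,\varepsilon)$, and $0$. This sequence is admissible and attains the bound at $(a,v)=(\bar a,\varepsilon)$, with
$$\Phi(\bar a,\varepsilon)=10\bar a^2-6\bar a\varepsilon+4\varepsilon^2\le10\bar a^2 .$$
It remains to show that $(\bar a,\varepsilon)$ is the unique minimizer of $\Phi$ on $[0,\frac1{20}]\times\mathbb R$.

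*Step 2: small moves.* If $0\le a\le s$, then $y(a)\ge s$. So $\Phi(a,v)\ge\lambda d>10\bar a^2$.

*Step 3: large moves.* Let $s\le a\le\frac1{20}$. The function $\Phi(a,\cdot)$ is strictly convex. Its one-sided derivatives at $\varepsilon$ are $6(\varepsilon-a)<0$ and $6(\varepsilon-a)+0.7>0$. So its unique minimizer is $v=\varepsilon$.

Put $\varphi(a):=\Phi(a,\varepsilon)$. On $(s,\bar a)$ we have $y(a)>\varepsilon$ and
$$\varphi''(a)=20+2(s-2a)^2-4y(a)-2\lambda\le20.02-2\lambda<0 .$$
Since $\varphi(s)>\varphi(\bar a)$ by Step 2, the minimum over $[s,\bar a]$ is attained only at $\bar a$. On $(\bar a,\frac1{20}]$ we have $y(a)<\varepsilon$ and
$$\varphi'(a)=20a-6\varepsilon-2y(a)(2a-s)\ge14a-4\varepsilon a>0 .\qquad\square$$

### A.5 Details for Remarks 3 and 5

*Remark 3.* Let $V_f(x):=|x|_{P_f}^2+\lambda p_f(x)$ with the data (6). Let $s:=x_1\le\frac3{20}$, $a:=u_1$, $v:=3a-u_2$, and $y:=s+a(s-a)$. The quantity $\ell(x,u)+V_f(\hat f(x,u))-V_f(x)$ equals
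$$10a^2-6av+3v^2+y^2-s^2+\lambda(v-\varepsilon)_++\lambda\big[(y-\varepsilon)_+-(s-\varepsilon)_+\big].$$
It vanishes at $u=0$. We show it is positive for $u\ne0$ and $\lambda\in[0,9]$.

Since $y^2-s^2\ge-2sa^2$, the terms without $\lambda$ sum to at least $(7-2s)a^2+3(v-a)^2>0$. The expression is affine in $\lambda$, so it remains to treat $\lambda=9$ when the bracket is negative. In that case $a>s>\varepsilon$, the bracket is at least $-a(a-\varepsilon)$, and $-6av+9(v-\varepsilon)_+\ge-6a\varepsilon$. The total is then at least $(1-2s)a^2>0$.

All predicted states have $\hat x_1\le\frac3{20}$. Summing over the horizon shows that $\mathbf u=0$, which is admissible, is the unique minimizer.

*Remark 5.* Take $\mathbb U:=[-\frac1{20},\frac1{20}]\times[-\frac15,\frac15]$, $Q=I$, $R=I$, and
$$x^+=\big((3+\theta)u_1-u_2,\ x_1,\ u_1,\ u_1(x_1-u_1)\big),\qquad p(x):=(x_2+x_4-\varepsilon)_++(x_2-x_3-\varepsilon)_+ .$$
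Assumptions 1–3 hold with back-off $\varepsilon/\sqrt2$, $\kappa_f:=0$, $P_f:=\operatorname{diag}(2,1,1,1)$, and $p_f(x):=p(x)+2(x_1-\varepsilon)_+$.

We repeat Appendix A.4, allowing $a$ and $b$ to be negative. In Step 1, the term $y_2^2$ becomes $v^2$. If $b<0$, the second penalty alone contributes at least $\lambda(v-\varepsilon)_+$. So the lower bound holds, and is attained at $(\bar a,\varepsilon)$, with $y(a)^2$ in $\Phi$ replaced by
$$s^2+a^2+a^2(s-a)^2+\lambda(d-a)_+ .$$

Drop the constant $s^2$. Then $\Phi(\bar a,\varepsilon)\le11\bar a^2+d^2\le12\bar a^2$. For every $a\le s$, one of the two penalties gives $\Phi\ge\lambda d$. For $a\ge s$ the new penalty vanishes, and $v=\varepsilon$ is again optimal. We have $\varphi''\le22.03-2\lambda$ on $(s,\bar a)$ and $\varphi'>0$ beyond $\bar a$.

So the control law is that of Proposition 4 whenever $\lambda\ge12$, $\bar a\le\frac1{20}$, and $\lambda d>12\bar a^2$. If $\lambda\theta\ge13(\varepsilon+\theta)$, these conditions hold at $d^*$, and $(x_1^*,x_1^*,a^*,-d^*)$ is a steady state.

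### A.6 Proof of Proposition 5

Let $\operatorname{sat}$ be componentwise saturation to $[-1,1]$. Blondel et al. (2001) proved that it is undecidable, given a square rational matrix $A$, whether
$$x^+=\operatorname{sat}(Ax) \tag{20}$$
is globally asymptotically stable. We reduce this problem to ours.

Whether $A$ is Schur stable is decidable. If it is not, then (20), which is linear near the origin, is not asymptotically stable. So assume it is. Compute $j$ with $\|A^j\|_1<1$ in the induced $1$-norm, and an integer $\kappa\ge\max_{0\le i\le j}\|A^i\|_1$. Solutions starting with $\kappa|x|_1\le1$ never saturate and tend to zero. Global asymptotic stability is now equivalent to convergence of all solutions to zero.

*Homogenization.* For $(x,t)$ with $t\in\mathbb R$, write $\tau:=t_+$ and define
$$T(x,t):=\Big((Ax+\tau\mathbf 1)_+-(Ax-\tau\mathbf 1)_+-\tau\mathbf 1,\ \ \tau-(\tau-\kappa|x|_1)_+\Big).$$
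The first component is $Ax$ saturated to $[-\tau,\tau]$. The second is $\min\{\tau,\kappa|x|_1\}$.

If a solution $x(k)$ of (20) does not tend to zero, then $\kappa|x(k)|_1>1$ for all $k$. So $(x(k),1)$ is an orbit of $T$ that does not tend to zero.

Conversely, suppose all solutions of (20) tend to zero, and take any orbit of $T$. For $k\ge1$, the sequence $t(k)$ is nonnegative and nonincreasing, and it bounds the entries of $x(k+1)$ in absolute value. Let $t^*$ be its limit, and let $(x^*,t^*)$ be a limit point of the orbit. By continuity, the orbit of $(x^*,t^*)$ consists of limit points, so it has $t\equiv t^*$. If $t^*>0$, then along it $x/t^*$ solves (20) and satisfies $\kappa|x/t^*|_1\ge1$, a contradiction. So $t^*=0$, and the original orbit tends to zero.

*Reduction to one layer.* The quantities $x$, $|x|_1$, and $\tau$ are linear functions of $(x_+,(-x)_+,t_+)$, and $\tau=\tau_+$. So we can compute rational matrices $M_0,M_1,M_2$ with
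$$T=M_2\circ\beta\circ\alpha,\qquad\alpha(\zeta):=(M_0\zeta)_+,\qquad\beta(\xi_1):=(M_1\xi_1)_+ .$$
Set
$$M:=\begin{bmatrix}0&M_0M_2\\M_1&0\end{bmatrix}.$$
Then, for $k\ge1$,
$$\Gamma^{2k}(\xi_1,\xi_2)=\big(\alpha\circ T^{k-1}(M_2\beta(\xi_1)),\ \ \beta\circ\alpha\circ T^{k-1}(M_2\xi_2)\big).$$
If all orbits of $T$ tend to zero, so do all orbits of $\Gamma$, the odd iterates by continuity. Conversely, $T^{k+1}(\zeta)$ is the image under $M_2\circ\beta$ of the first block of $\Gamma^{2k}(\alpha(\zeta),0)$. Hence (20) is globally asymptotically stable if and only if every orbit of $\Gamma$ tends to zero. $\square$
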